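# Brezis pseudomonotone quasi equilibrium problems beyond the boundedness assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi equilibrium problems in real Banach spaces with closed convex constraints. The bifunction is convex in its second variable, and its linearization is a locally bounded Brezis pseudomonotone operator. The existence theorem of Bianchi, Kassay and Pini requires a Lipschitz bound that is uniform on bounded sets. We show that their theorem, including the convergence of the penalty scheme, holds with a one-sided estimate in place of this bound. If the constraint map is weakly lower semicontinuous, its fixed point set is weakly closed, and a coercivity condition holds, then existence needs no penalty function, and the estimate is needed only along certain singular sequences of fixed points. Finally, we consider coercive quasi variational inequalities in a reflexive space whose constraint is a bounded, completely continuous translation of a closed convex set $K$. All such problems with a locally bounded Brezis pseudomonotone operator are solvable if and only if weak and strong convergence of sequences in $K$ agree at the boundary points of $K$.

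**Key words**: quasi equilibrium problem; set-valued quasi variational inequality; Brezis pseudomonotonicity; unbounded operator; penalty method; Kadec–Klee property.

**MSC**: Primary: 49J53 Secondary: 49J40; 47H05; 46B20

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Banach space $X$, and let $f:C\times C\to\mathbb R$. The equilibrium problem asks for a point $\overline x\in C$ at which $f(\overline x,\cdot)$ is nonnegative on $C$. Its existence theory rests on the results of Fan [12] and of Brezis, Nirenberg and Stampacchia [4], and many of its instances are described in [3]. If the constraint moves according to a map $\Phi:C\rightrightarrows C$, one obtains the *quasi equilibrium problem*, which goes back to Mosco [21]: find $\overline x\in\Phi(\overline x)$ such that

$$f(\overline x,y)\ge0,\qquad\forall y\in\Phi(\overline x).\tag{QEP}$$

One approach to (QEP) uses continuous selections. Following an idea of Cubiotti [10], it requires that $\Phi$ be lower semicontinuous and have a closed set of fixed points. It has been developed on norm compact sets [7] and in finite dimensions [8], [9].

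A second approach, suited to weakly compact sets, combines penalization with pseudomonotonicity in the sense of Brezis. Kanzow and Steck [15, Theorem 4.4] used it for quasi variational inequalities with a *bounded* pseudomonotone operator and a weakly Mosco continuous constraint map. Bianchi, Kassay and Pini [1, Theorem 4], extending work of Konnov [16], treated (QEP) on unbounded subsets of reflexive spaces. They assume that $f$ is Brezis pseudomonotone and convex in its second variable, that $\Phi$ is weakly lower semicontinuous and is described by a suitable penalty function, that a coercivity condition holds, and that

$$|f(z,y)-f(z,x)|\le h(z)\|y-x\|,\qquad\forall x,y,z\in C,\tag{L}$$

with $h$ bounded on bounded sets. The same bound appears in the later work [2] on projected solutions.

In infinite dimensions (L) is a real restriction, because a continuous operator need not be bounded on bounded sets. No such condition occurs in [4], and it is observed in [15] that boundedness is not needed for passing to the limit when $\Phi$ is constant. There are also existence results for operators with a maximal monotone principal part (see, for instance, [18]). For general Brezis pseudomonotone data, we are not aware of a result which decides when boundedness is needed.

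We address this question by working with the operator that linearizes $f$ on the diagonal. If this operator is locally bounded, its growth matters only along sequences of fixed points that converge weakly, but not strongly, to a point which is infeasible near the terms of the sequence. Along such sequences a one-sided estimate is enough. For translates of a fixed convex set in a reflexive space, we determine exactly for which sets this estimate can be omitted.

The plan is the following. Section 2 introduces linearizations and the one-sided estimate, and answers in the negative a question on representative bifunctions left open in [1]. Section 3 solves two auxiliary problems. In Section 4 we prove existence without a penalty function, first on a weakly compact set (Theorem 1) and then under a coercivity condition (Theorem 2). We then prove convergence of the regularized penalty method under the one-sided estimate (Theorem 3), a result which contains Theorem 4 in [1]. Section 5 deals with set-valued quasi variational inequalities and gives the characterization just mentioned (Theorem 4). It implies that the boundedness assumptions in [1] and [15] cannot simply be deleted.

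## 2 Preliminaries on B-pseudomonotone bifunctions and their linearizations

Throughout the paper we assume that

- $f(x,x)=0$ and $f(x,\cdot)$ is convex, for every $x\in C$;
- $\Phi:C\rightrightarrows C$ has nonempty, closed and convex values.

We write $\operatorname{fix}\Phi=\{x\in C:x\in\Phi(x)\}$. Topological terms refer to the norm unless otherwise stated, and "$x_n\rightharpoonup x$ in $D$" includes $x_n,x\in D$. Besides Schauder's fixed point theorem, we use the following classical results.

**(F1)** (see [19, Section 2.8]) A weakly compact set $D\subseteq X$ is weakly sequentially compact, and every point in the weak closure of a set $S\subseteq D$ is the weak limit of a sequence in $S$. In particular, weakly sequentially closed subsets of $D$ are weakly closed.

**(F2)** (see [20]) A lower semicontinuous map from a compact Hausdorff space to the nonempty, closed and convex subsets of $X$ has a continuous selection through any given point of its graph.

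**(F3)** (see [11]) Let $A\subseteq X^*$ be nonempty, convex and weak\* compact, let $x\in X$, and let $\varphi$ be a real convex function on a convex set $B\subseteq X$. If $\max_{x^*\in A}\langle x^*,y-x\rangle+\varphi(y)\ge0$ for all $y\in B$, then a single $x^*\in A$ satisfies $\langle x^*,y-x\rangle+\varphi(y)\ge0$ for all $y\in B$.

**(F4)** (see [12]) On a nonempty compact convex set, the equilibrium problem is solvable for every bifunction that vanishes on the diagonal, is upper semicontinuous in the first variable, and is convex in the second.

By an *operator on* $D\subseteq X$ we mean a map $T:D\rightrightarrows X^*$ with nonempty, convex and weak\* compact values. Its representative bifunction is

$$G_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle,\qquad x\in D,\ y\in X.$$

The operator is *bounded* if it maps bounded sets to bounded sets. It is *locally bounded* if $\bigcup_nT(x_n)$ is bounded whenever $x_n\to x$ in $D$.

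**Definition 1.** (see [13], [6]) Let $D\subseteq Y\subseteq X$. A bifunction $\varphi:D\times Y\to\mathbb R$ is *B-pseudomonotone* if $x_n\rightharpoonup x$ in $D$ and $\liminf_n\varphi(x_n,x)\ge0$ imply

$$\limsup_n\varphi(x_n,y)\le\varphi(x,y),\qquad\forall y\in Y.$$

An operator $T$ on $D$ is *B-pseudomonotone* if $x_n\rightharpoonup x$ in $D$, $x_n^*\in T(x_n)$ and $\liminf_n\langle x_n^*,x-x_n\rangle\ge0$ imply

$$\limsup_n\langle x_n^*,y-x_n\rangle\le G_T(x,y),\qquad\forall y\in X.$$

**Definition 2.** An operator $T$ on $D\subseteq C$ is a *linearization* of $f$ on $D$ if

$$G_T(x,y)=\lim_{t\downarrow0}\frac{f(x,x+t(y-x))}{t},\qquad\forall x\in D,\ y\in C.$$

By convexity, a linearization satisfies $G_T\le f$ on $D\times C$. Every operator $T$ on $C$ is a linearization of $G_T$.

The following estimate will replace (L).

**Definition 3.** Let $T$ be an operator on $D$ and let $x_n\rightharpoonup x$ in $D$. We say that $T$ is *controlled along* $\{x_n\}$ if there is $M>0$ such that

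$$\|x^*\|\le M\big(1+\max\{0,\langle x^*,x_n-x\rangle\}\big),\qquad\forall n,\ \forall x^*\in T(x_n).\tag{1}$$

We say that $T$ is *controlled* if this holds along every weakly convergent sequence in $D$.

If $x_n\to x$, then $M\|x_n-x\|\le1/2$ for large $n$, so control along $\{x_n\}$ is equivalent to the boundedness of $\bigcup_nT(x_n)$. Therefore

$$\text{bounded}\ \Longrightarrow\ \text{controlled}\ \Longrightarrow\ \text{locally bounded}.$$

A sufficient condition for (1) comes from the standard argument for the local boundedness of monotone operators.

**Proposition 1.** If $x_n\rightharpoonup x$ in $D$ and $\sup_nG_T(x_n,y)<+\infty$ for every $y\in X$, then $T$ is controlled along $\{x_n\}$.

*Proof.* The function $\sup_nG_T(x_n,\cdot)$ is finite, convex and lower semicontinuous on a Banach space, hence continuous. It is thus bounded above by some $L>0$ on a closed ball with centre $x$ and radius $\delta>0$. This gives $\delta\|x^*\|\le L+\langle x^*,x_n-x\rangle$ for all $x^*\in T(x_n)$. □

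**Remark 1.** Proposition 1 applies whenever $G_T(\cdot,y)$ is bounded from above on bounded sets for each fixed $y\in X$. This property is preserved by sums and holds for bounded operators. It also holds for monotone operators on $X$, since then $G_T(x,y)\le\langle y^*,y-x\rangle$ for $y^*\in T(y)$.

Linearizations are provided by the diagonal subdifferential (see, for instance, [14]).

**Proposition 2.** Let $D\subseteq C$, and let $\tilde f:D\times X\to\mathbb R$ be B-pseudomonotone, convex and continuous in the second variable, and equal to $f$ on $D\times C$. Then $T(x)=\partial\tilde f(x,\cdot)(x)$ is a B-pseudomonotone linearization of $f$ on $D$. Moreover:

i. $T$ is locally bounded if $\tilde f(\cdot,y)$ is upper semicontinuous for every $y\in X$;

ii. $T$ is controlled if $\tilde f(\cdot,y)$ is bounded from above on bounded sets for every $y\in X$.

*Proof.* The subdifferential of a continuous convex function is nonempty, convex and weak\* compact, and its support function is the directional derivative. Hence $T$ is a linearization, and $G_T\le\tilde f$ on $D\times X$. Assertions i. and ii. follow from Proposition 1.

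Let $x_n\rightharpoonup x$ in $D$, $x_n^*\in T(x_n)$ and $\liminf_n\langle x_n^*,x-x_n\rangle\ge0$. Then $\liminf_n\tilde f(x_n,x)\ge0$. For $y\in X$ and $t\in(0,1]$, put $y_t=x+t(y-x)$. We have

$$t\langle x_n^*,y-x_n\rangle\le\tilde f(x_n,y_t)-(1-t)\langle x_n^*,x-x_n\rangle,$$

and so $\limsup_n\langle x_n^*,y-x_n\rangle\le\tilde f(x,y_t)/t$. It remains to let $t\downarrow0$. □

The bifunctions considered in [1] fit into this framework.

**Proposition 3.** If $f$ is B-pseudomonotone on $C\times C$ and satisfies (L), then $f$ has a bounded B-pseudomonotone linearization on every nonempty bounded set $D\subseteq C$.

*Proof.* Let $L=\sup_Dh$, and consider the usual Lipschitz extension

$$\tilde f(x,y)=\inf_{z\in C}\{f(x,z)+L\|y-z\|\},\qquad x\in D,\ y\in X.$$

It is convex and $L$-Lipschitz in $y$, and it equals $f$ on $D\times C$. If $x_n\rightharpoonup x$ in $D$ and $\liminf_nf(x_n,x)\ge0$, then for all $y\in X$ and $z\in C$,

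$$\limsup_n\tilde f(x_n,y)\le\limsup_nf(x_n,z)+L\|y-z\|\le f(x,z)+L\|y-z\|.$$

Taking the infimum over $z$ shows that $\tilde f$ is B-pseudomonotone. The operator in Proposition 2 takes its values in the ball of radius $L$. □

A bifunction with a B-pseudomonotone linearization need not be B-pseudomonotone itself. The next example shows this. It also answers in the negative the question, left open in [1, Section 5], of whether $G_T$ inherits B-pseudomonotonicity from $T$.

**Example 1.** Let $X=\ell^2$, $\varphi(x)=\max\{\|x\|-1,0\}$ and $T=\partial\varphi$. The bifunction $\varphi(y)-\varphi(x)$ is weakly upper semicontinuous in $x$, so the bounded operator $T$ is B-pseudomonotone by Proposition 2. For $n\ge2$ let $x_n=(e_1+e_n)/\sqrt2$, so that $x_n\rightharpoonup x=e_1/\sqrt2$. Then $T(x_n)=\{tx_n:0\le t\le1\}$ and $T(x)=\{0\}$. Thus

$$G_T(x_n,x)=0,\qquad G_T(x_n,4x)=1>0=G_T(x,4x),$$

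and $G_T$ is not B-pseudomonotone.

We end the section with the limiting arguments that will be used later.

**Proposition 4.** Let $T$ be a B-pseudomonotone operator on $D$.

i. If $T$ is locally bounded, then $G_T$ is upper semicontinuous on $D\times X$.

ii. Let $x_n\rightharpoonup x$ in $D$, $x_n^*\in T(x_n)$, $y_n\to y$ and $\liminf_n\langle x_n^*,y_n-x_n\rangle\ge0$. Then $G_T(x,y)\ge0$ in each of the following cases:

- (a) $T$ is controlled along $\{x_n\}$, and $\liminf_n\langle x_n^*,z_n-x_n\rangle\ge0$ for some sequence $z_n\to x$;
- (b) $\langle x_n^*,x-x_n\rangle\ge0$ for every $n$.

*Proof.* i. Let $x_n\to x$ in $D$ and $y_n\to y$, and let $x_n^*\in T(x_n)$ attain $G_T(x_n,y_n)$. Since $\{x_n^*\}$ is bounded, $\langle x_n^*,x-x_n\rangle\to0$, and

$$\limsup_nG_T(x_n,y_n)=\limsup_n\langle x_n^*,y-x_n\rangle\le G_T(x,y).$$

ii. We first show that $\{x_n^*\}$ is bounded. In case (a), for large $n$ we have $\langle x_n^*,x_n-x\rangle\le1+\|x_n^*\|\|z_n-x\|$ and $M\|z_n-x\|\le1/2$. Then (1) gives $\|x_n^*\|\le4M$. In case (b), for every $v\in X$,

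$$\limsup_n\langle x_n^*,v\rangle\le\limsup_n\langle x_n^*,x+v-x_n\rangle\le G_T(x,x+v)<+\infty,$$

and the Banach–Steinhaus theorem applies.

It follows that $\liminf_n\langle x_n^*,x-x_n\rangle\ge0$ in both cases. Hence

$$G_T(x,y)\ge\limsup_n\langle x_n^*,y-x_n\rangle=\limsup_n\langle x_n^*,y_n-x_n\rangle\ge0.\qquad\square$$

## 3 Two auxiliary equilibrium problems

In this section $D\subseteq X$ is nonempty, convex and weakly compact. The first result is a set-valued variant of [1, Proposition 3] and [15, Corollary 4.2], proved by the method of [4]. We give the proof because, by Example 1, the bifunction $G_T$ may fail to be B-pseudomonotone.

**Proposition 5.** Let $T$ be a locally bounded B-pseudomonotone operator on $D$. Let $g:D\times D\to\mathbb R$ vanish on the diagonal, be weakly sequentially upper semicontinuous in the first variable, and be convex in the second. Then there is $\overline x\in D$ such that

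$$G_T(\overline x,y)+g(\overline x,y)\ge0,\qquad\forall y\in D.$$

*Proof.* For a nonempty finite set $A\subseteq D$, let $E_A$ be the set of all $x\in D$ such that $G_T(x,\cdot)+g(x,\cdot)\ge0$ on $\operatorname{conv}A$. By Proposition 4 i. and (F4), $E_A\ne\emptyset$. These sets decrease as $A$ increases, so their weak closures have a common point $\overline x$.

Fix $y\in D$. By (F1) there are $x_n\in E_{\{\overline x,y\}}$ with $x_n\rightharpoonup\overline x$. By (F3) there are $x_n^*\in T(x_n)$ such that $\langle x_n^*,v-x_n\rangle\ge-g(x_n,v)$ for both $v=\overline x$ and $v=y$. The first inequality gives $\liminf_n\langle x_n^*,\overline x-x_n\rangle\ge0$. The second then gives

$$G_T(\overline x,y)\ge\limsup_n\langle x_n^*,y-x_n\rangle\ge-g(\overline x,y).\qquad\square$$

The second result concerns a moving constraint tested at finitely many points. For $\Psi:D\rightrightarrows D$ and $w\in D$, put

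$$W_\Psi(w)=\operatorname{int}_D\{z\in D:w\in\Psi(z)\},\tag{2}$$

where the interior is taken in the relative *norm* topology of $D$. The use of selections follows [10] and [7]. We also allow constant test points on the sets (2), which will give access to case (b) of Proposition 4.

**Proposition 6.** Let $\Psi:D\rightrightarrows D$ have convex values and a closed fixed point set $F$, and let $T$ be a locally bounded B-pseudomonotone operator on $F$. Let $\alpha$ be a nonempty finite set of weak-to-norm continuous selections of $\Psi$, and let $\beta\subseteq D$ be finite. Then there are $x\in F$ and $x^*\in T(x)$ such that

$$\langle x^*,s(x)-x\rangle\ge0\quad\forall s\in\alpha,\qquad\langle x^*,w-x\rangle\ge0\quad\forall w\in\beta\text{ with }x\in W_\Psi(w).\tag{3}$$

*Proof.* Each set $s(D)$, $s\in\alpha$, is norm compact. Hence so is the closed convex hull $Z\subseteq D$ of $\beta\cup\bigcup_{s\in\alpha}s(D)$.

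Suppose that the assertion is false, and let $x\in Z\cap F$. By (F3), some convex combination $\sigma_x$ of the maps $s\in\alpha$ and of the constant maps $w\in\beta$ with $x\in W_\Psi(w)$ satisfies $G_T(x,\sigma_x(x))<0$. The map $\sigma_x:Z\to Z$ is continuous. By (2) and Proposition 4 i., there is an open neighbourhood $V_x$ of $x$ in $Z$ such that

$$\sigma_x(z)\in\Psi(z)\quad\forall z\in V_x,\qquad G_T(z,\sigma_x(z))<0\quad\forall z\in V_x\cap F.$$

For $x\in Z\setminus F$, the same properties hold with $V_x=Z\setminus F$ and any $\sigma_x\in\alpha$.

Choose a finite subcover $\{V_{x_i}\}$ of $Z$ and a subordinate partition of unity $\{\chi_i\}$. The map $\sigma=\sum_i\chi_i\sigma_{x_i}:Z\to Z$ is continuous. By convexity, $\sigma(z)\in\Psi(z)$ on $Z$ and $G_T(z,\sigma(z))<0$ on $Z\cap F$. Schauder's theorem gives a point $z=\sigma(z)$. Then $z\in F$ and $G_T(z,z)<0$, a contradiction. □

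## 4 Existence results for quasi equilibrium problems

As in [1], the map $\Phi$ is called *weakly lower semicontinuous* at $x\in C$ if, whenever $x_n\rightharpoonup x$ in $C$ and $y\in\Phi(x)$, there are a subsequence $\{x_{n_k}\}$ and points $y_k\in\Phi(x_{n_k})$ with $y_k\to y$. We define $W_\Phi$ by (2), with $C$ in place of $D$.

**Definition 4.** A sequence $x_n\rightharpoonup x$ in $\operatorname{fix}\Phi$ is *singular* for $\Phi$ if

$$\inf_n\|x_n-x\|>0\qquad\text{and}\qquad x_n\notin W_\Phi(x)\quad\forall n.$$

The second condition says that, arbitrarily close to each $x_n$, there are points $z\in C$ with $x\notin\Phi(z)$. The notion depends on $\Phi$ alone. There are no singular sequences if $\Phi$ is constant or if $\operatorname{fix}\Phi$ is compact. A further class of maps without singular sequences is given in Proposition 7.

We begin with a weakly compact set $C$.

**Theorem 1.** Let $C$ be weakly compact. Suppose that

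i. $\Phi$ is weakly lower semicontinuous at every point of $C$, and $\operatorname{fix}\Phi$ is weakly sequentially closed;

ii. $f$ has a locally bounded B-pseudomonotone linearization $T$ on $\operatorname{fix}\Phi$;

iii. $T$ is controlled along every singular sequence for $\Phi$.

Then (QEP) is solvable.

*Proof.* For every norm open set $V$, the set $\{x\in C:\Phi(x)\cap V=\emptyset\}$ is weakly sequentially closed, hence weakly closed by (F1). Thus $\Phi$ is lower semicontinuous from the weak to the norm topology. By (F2), a weak-to-norm continuous selection passes through every point of its graph. The set $\operatorname{fix}\Phi$ is weakly closed as well.

For $\alpha$ and $\beta$ as in Proposition 6, with $\Psi=\Phi$, let $E(\alpha,\beta)$ be the set of all $x\in\operatorname{fix}\Phi$ which satisfy (3) for some $x^*\in T(x)$. These sets are nonempty, and they decrease as $\alpha$ and $\beta$ increase. Their weak closures therefore have a common point $\overline x\in\operatorname{fix}\Phi$.

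Fix $y\in\Phi(\overline x)$, and choose weak-to-norm continuous selections with $s_0(\overline x)=\overline x$ and $s_1(\overline x)=y$. By (F1) there are points

$$x_n\in E(\{s_0,s_1\},\{\overline x\}),\qquad x_n\rightharpoonup\overline x.$$

Let $x_n^*\in T(x_n)$ be the corresponding functionals. Then $z_n=s_0(x_n)\to\overline x$, $y_n=s_1(x_n)\to y$, and

$$\langle x_n^*,z_n-x_n\rangle\ge0,\qquad\langle x_n^*,y_n-x_n\rangle\ge0.$$

After passing to a subsequence, one of three cases occurs.

• $x_n\in W_\Phi(\overline x)$ for all $n$. Then (3) gives $\langle x_n^*,\overline x-x_n\rangle\ge0$, which is case (b) of Proposition 4 ii.

• $x_n\to\overline x$. Then $T$ is controlled along $\{x_n\}$ by local boundedness, and case (a) applies.

• $\{x_n\}$ is singular. Then $T$ is controlled along $\{x_n\}$ by iii., and case (a) applies again.

In every case $f(\overline x,y)\ge G_T(\overline x,y)\ge0$. Since $\overline x$ was chosen independently of $y$, it solves (QEP). □

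**Remark 2.** Local boundedness cannot be omitted from ii. On $C=[-1,1]$ let $\Phi\equiv C$, $T(0)=1$, and $T(x)=1/x$ for $x\ne0$. Then $T$ is B-pseudomonotone and there are no singular sequences, but (QEP) with $f=G_T$ has no solution. The role of iii. is examined in Section 5.

We turn to a general closed convex set $C$. For a continuous convex function $\mu:X\to\mathbb R$ and $\rho\in\mathbb R$, put $C_\rho=\{x\in C:\mu(x)\le\rho\}$. We use the following coercivity condition.

**(C$_\Phi$)** There are $\mu$ and $\rho$ such that $C_\rho$ is nonempty and weakly compact, and there is a bifunction $g:C\times C\to\mathbb R$, with the following properties:

- (a) $g$ vanishes on the diagonal, is weakly sequentially upper semicontinuous in the first variable and convex in the second, and $g(x,y)\le0$ for $y\in\Phi(x)$;
- (b) for every $x\in C_\rho\cap\operatorname{fix}\Phi$ there is $z\in\Phi(x)$ with $\mu(z)<\rho$ and $f(x,z)\le0$;
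- (c) for every $x\in C_\rho\setminus\operatorname{fix}\Phi$ there is either $z\in\Phi(x)$ with $\mu(z)<\rho$, or $z\in C_\rho$ with $g(x,z)<0$.

If $\mu(x)<\rho$, then (b) holds with $z=x$. The choice $g=0$, $\mu=\|\cdot\|$ gives a condition of the type used in [9]. The bifunction $g$ is included in order to allow values $\Phi(x)$ that miss $C_\rho$, as may happen in [1].

**Theorem 2.** Let $C$ be a nonempty, closed and convex subset of a real Banach space, and let **(C$_\Phi$)** hold. Put $F=C_\rho\cap\operatorname{fix}\Phi$, and suppose that

i. $\Phi$ is weakly lower semicontinuous at every point of $C_\rho$, and $F$ is weakly sequentially closed;

ii. $f$ has a locally bounded B-pseudomonotone linearization $T$ on $F$;

iii. $T$ is controlled along every singular sequence for $\Phi$ contained in $F$.

Then (QEP) has a solution in $C_\rho$.

*Proof.* Give $C_\rho$ the weak topology. By (F1), the set

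$$O_0=\{x\in C_\rho:\Phi(x)\cap\{\mu<\rho\}\ne\emptyset\}$$

is open, and by (b) it contains $F$. For $x\in O_0$, the set $\Phi_\rho(x)=\Phi(x)\cap C_\rho$ is the norm closure of $\Phi(x)\cap\{\mu<\rho\}$. Since $\{\mu<\rho\}$ is norm open, $\Phi_\rho$ is weak-to-norm lower semicontinuous on $O_0$.

The sets $\{x\in C_\rho\setminus F:g(x,z)<0\}$, $z\in C_\rho$, are open. By (c), they cover $C_\rho$ together with $O_0$. Choose a finite subcover $O_0,O_1,\dots,O_m$, where $O_i$ corresponds to a point $z_i\in C_\rho$ for $i\ge1$. Choose also a weakly continuous partition of unity with $\operatorname{supp}\chi_i\subseteq O_i$. Define

$$\Psi(x)=\chi_0(x)\Phi_\rho(x)+\sum_{i=1}^m\chi_i(x)z_i,\qquad x\in C_\rho,$$

where the first term is $\{0\}$ if $\chi_0(x)=0$. The values of $\Psi$ are nonempty, closed and convex subsets of $C_\rho$. The map $\Psi$ is weakly lower semicontinuous; at the zeros of $\chi_0$ this follows from the boundedness of $C_\rho$. Moreover, $\Psi=\Phi_\rho$ on the open set $C_\rho\setminus\bigcup_{i\ge1}\operatorname{supp}\chi_i$, which contains $F$.

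If $x\in\Psi(x)$, then (a) gives

$$0=g(x,x)\le\sum_{i=1}^m\chi_i(x)g(x,z_i).$$

This forces $\chi_0(x)=1$ and $x\in F$. Hence $\operatorname{fix}\Psi=F$. Since $\Psi=\Phi_\rho$ near $F$, we have $F\cap W_\Phi(x)\subseteq W_\Psi(x)$ for every $x\in F$. Consequently, every singular sequence for $\Psi$ is singular for $\Phi$.

Theorem 1, applied to $\Psi$ on $C_\rho$, gives $\overline x\in F$ such that $f(\overline x,\cdot)\ge0$ on $\Phi_\rho(\overline x)$. Let $z$ be the point that (b) associates with $\overline x$, and let $y\in\Phi(\overline x)$. For small $t>0$ we have $(1-t)z+ty\in\Phi_\rho(\overline x)$, and therefore

$$0\le(1-t)f(\overline x,z)+tf(\overline x,y)\le tf(\overline x,y).\qquad\square$$

We now consider the regularized penalty method of [16] and [1]. A bifunction $P:C\times C\to[0,+\infty)$ will be called an *admissible penalty* for $\Phi$ if it has the properties required in [1], namely:

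- $P(x,y)=0$ if and only if $y\in\Phi(x)$;
- $P(x,\cdot)$ is convex and $P(\cdot,y)$ is weakly sequentially upper semicontinuous, for all $x,y\in C$;
- $x\mapsto P(x,x)$ is weakly sequentially lower semicontinuous.

Given a continuous convex function $\mu:X\to\mathbb R$ and $k\in\mathbb N$, set

$$g_k(x,y)=k\big(P(x,y)-P(x,x)\big)+\frac1k\big(\mu(y)-\mu(x)\big).$$

The regularized problem is to find $x\in C$ such that

$$f(x,y)+g_k(x,y)\ge0,\qquad\forall y\in C.\tag{EP$_k$}$$

**Theorem 3.** Let $C$ be a nonempty, closed and convex subset of a real Banach space, let $P$ be an admissible penalty for $\Phi$, and let $\mu:X\to\mathbb R$ be continuous and convex. Suppose that, for some $r<\rho$,

i. $C_\rho$ is nonempty and weakly compact;

ii. for every $x\in C\setminus C_r$ there is $z\in C$ such that $P(x,z)\le P(x,x)$, $f(x,z)\le0$ and $\mu(z)\le\mu(x)$, with at least one of the last two inequalities strict;

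iii. $\Phi$ is weakly lower semicontinuous at each of its fixed points;

iv. $f$ has a controlled B-pseudomonotone linearization $T$ on $C_\rho$.

Then every problem (EP$_k$) is solvable, and its solutions lie in $C_r$. If $x_k$ solves (EP$_k$) for each $k$, then $\{x_k\}$ has weak limit points, and all of them solve (QEP).

*Proof.* For $x$ and $z$ as in ii. we have $f(x,z)+g_k(x,z)<0$ and $\mu(z)\le\mu(x)$. Hence every solution of (EP$_k$), and every solution of its restriction to $C_\rho$, lies in $C_r$.

Since $G_T\le f$, Proposition 5 gives a solution $x$ of the restricted problem. As $\mu(x)\le r<\rho$, the point $x$ is a local minimizer on $C$ of the convex function $f(x,\cdot)+g_k(x,\cdot)$. It is then a global minimizer, so it solves (EP$_k$).

Let $x_k$ solve (EP$_k$). Weak limit points exist by i. Let $\overline x$ be one of them, and from now on let $k$ run through a subsequence along which $x_k\rightharpoonup\overline x$. For $y\in C$ and $t\in(0,1]$, convexity gives

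$$f(x_k,x_k+t(y-x_k))+tg_k(x_k,y)\ge0.$$

Dividing by $t$ and letting $t\downarrow0$, we get $G_T(x_k,y)+g_k(x_k,y)\ge0$. Let $\mu_0=\min_{C_\rho}\mu$. By (F3) there is $x_k^*\in T(x_k)$ such that

$$kP(x_k,x_k)\le\langle x_k^*,y-x_k\rangle+kP(x_k,y)+\frac{\mu(y)-\mu_0}{k},\qquad\forall y\in C.\tag{4}$$

First take $y=\overline x$ in (4). The semicontinuity properties of $P$ yield

$$\limsup_k\frac{\langle x_k^*,x_k-\overline x\rangle}{k}\le\limsup_k\big(P(x_k,\overline x)-P(x_k,x_k)\big)\le0.$$

By (1), it follows that $\|x_k^*\|/k\to0$. Next take any $y\in\Phi(\overline x)$ in (4) and divide by $k$. We obtain

$$P(\overline x,\overline x)\le\liminf_kP(x_k,x_k)\le\limsup_kP(x_k,y)\le P(\overline x,y)=0.$$

Thus $\overline x\in\Phi(\overline x)$.

Finally, fix $y\in\Phi(\overline x)$. By iii., along a further subsequence there are $z_k,y_k\in\Phi(x_k)$ with $z_k\to\overline x$ and $y_k\to y$. Inserting these points in (4) and using the continuity of $\mu$, we find

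$$\liminf_k\langle x_k^*,z_k-x_k\rangle\ge0,\qquad\liminf_k\langle x_k^*,y_k-x_k\rangle\ge0.$$

Case (a) of Proposition 4 ii. gives $f(\overline x,y)\ge G_T(\overline x,y)\ge0$. □

**Remark 3.** Theorem 4 in [1] is a special case of Theorem 3. There $X$ is reflexive and $\mu$ is coercive on $C$, so i. holds for large $\rho$. Assumption ii. is condition (C′) of [1], and iv. follows from Proposition 3. Example 1 and Example 2 below show that iv. implies neither the B-pseudomonotonicity of $f$ nor (L).

**Remark 4.** Let $P$ be an admissible penalty, so that $\operatorname{fix}\Phi$ is weakly sequentially closed. Suppose that i. and ii. of Theorem 3 hold with $\mu(z)<\mu(x)$. If $\mu$ is strictly convex, this can always be arranged by replacing $z$ with $(x+z)/2$. Then **(C$_\Phi$)** holds with $g(x,y)=P(x,y)-P(x,x)$.

Indeed, every $x\in C_\rho$ admits $z\in C$ with $\mu(z)<\rho$, $f(x,z)\le0$ and $g(x,z)\le0$; if $\mu(x)<\rho$, take $z=x$. If $x$ is a fixed point, then $z\in\Phi(x)$. Otherwise, a small displacement of $z$ towards a point of $\Phi(x)$ makes $g(x,z)$ negative. Without the strict inequality for $\mu$ we do not claim this implication.

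**Remark 5.** Theorems 1 and 2 apply to maps that have no admissible penalty. On $C=[-1,1]$, let $\Phi(0)=\{1\}$ and $\Phi(x)=[\min\{1,x+x^2\},1]$ for $x\ne0$. This map is lower semicontinuous and $\operatorname{fix}\Phi=\{1\}$. For an admissible $P$ and small $x>0$, convexity on $[-1,x+x^2]$ would give $P(x,x)\le x^2P(x,-1)$. Letting $x\downarrow0$ would give $P(0,0)=0$, although $0\notin\Phi(0)$.

## 5 Set-valued quasi variational inequalities

Let $T$ be an operator on $C$. We denote by $QVI(T,\Phi)$ the problem (QEP) with $f=G_T$. By (F3), it amounts to finding $\overline x\in\Phi(\overline x)$ and $x^*\in T(\overline x)$ such that

$$\langle x^*,y-\overline x\rangle\ge0,\qquad\forall y\in\Phi(\overline x).$$

Since $T$ linearizes $G_T$, the results of Section 4 apply directly to B-pseudomonotone operators. The $S_+$ assumption imposed in [1, Section 5] is not needed.

A basic class of constraints on $C=X$ is given by the *moving sets*

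$$\Phi(x)=K+m(x),\tag{5}$$

where $K$ is nonempty, closed and convex, and $m:X\to X$ is *completely continuous*, that is, $x_n\rightharpoonup x$ implies $m(x_n)\to m(x)$. Such a map is weakly lower semicontinuous, and $P(x,y)=d(y-m(x),K)$ is an admissible penalty for it.

**Example 2.** Let $\Omega\subset\mathbb R^2$ be a bounded domain, let $X=H_0^1(\Omega)$ with the norm $\|\nabla u\|_{L^2}$, and let $\ell\in X^*$. Let $b:\mathbb R\to\mathbb R$ be continuous, with $tb(t)\ge0$ and $|b(t)|\le ce^{ct^2}$ for some $c>0$. By the Trudinger–Moser inequality [24], [22], $e^{\lambda u^2}$ is integrable for all $u\in X$ and $\lambda>0$. Hence

$$\langle T(u),v\rangle=\int_\Omega\big(\nabla u\cdot\nabla v+b(u)v\big)-\langle\ell,v\rangle$$

defines an operator on $X$.

Considering the cases $|s|\ge|t|$ and $|s|<|t|$, one finds $b(s)(t-s)\le c|t|e^{ct^2}$. Thus $G_T(\cdot,v)$ is bounded from above on bounded sets. By Rellich's theorem and Fatou's lemma, it is also weakly sequentially upper semicontinuous. Therefore $T$ is controlled and B-pseudomonotone.

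Let $\Phi(u)=\{v\in X:v\le m(u)\}$, where $m$ is completely continuous and $m(u)\ge0$ for all $u$. Theorem 3 applies with $\mu=\|\cdot\|$, $r=\|\ell\|$ and $z=0$.

However, (L) fails for the nonmonotone function $b(t)=te^{t^2}\sin^2t$. Assume that $\Omega$ contains the unit disc, and take the Moser functions

$$u_\lambda(\xi)=\min\Big\{\lambda,\frac4\lambda\log^+\frac1{|\xi|}\Big\},\qquad\lambda\in\frac\pi2+\pi\mathbb N.$$

Then $\|u_\lambda\|^2=8\pi$, while $\int_\Omega b(u_\lambda)u_\lambda\ge\pi\lambda^2e^{\lambda^2/2}$. Hence $G_T(\cdot,0)$ is unbounded on a bounded set.

We now look for constraints under which local boundedness alone is sufficient.

**Definition 5.** A closed convex set $K\subseteq X$ is a *Kadec–Klee set* if every sequence in $K$ that converges weakly to a boundary point of $K$ converges strongly. The boundary is taken in $X$, with respect to the norm.

For the unit ball this is the Kadec–Klee property of the norm. Conditions of this kind occur in the study of the drop property [17]. Compact convex sets and balls of uniformly convex spaces are Kadec–Klee sets. Half-spaces of $\ell^2$, the positive cone of $\ell^2$, and the cylinder $[0,1]\times B_{\ell^2}\subset\mathbb R\times\ell^2$ are not.

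We denote the Hausdorff distance by $d_H$.

**Proposition 7.** Suppose that the values of $\Phi$ are Kadec–Klee sets, and that $d_H(\Phi(x_n),\Phi(x))\to0$ whenever $x_n\rightharpoonup x$ in $C$. Then $\Phi$ is weakly lower semicontinuous, $\operatorname{fix}\Phi$ is weakly sequentially closed, and there are no singular sequences for $\Phi$.

*Proof.* The first assertion is immediate. Let $x_n\in\operatorname{fix}\Phi$ and $x_n\rightharpoonup x$. There are $u_n\in\Phi(x)$ with $\|u_n-x_n\|\to0$. Then $u_n\rightharpoonup x$, so $x\in\Phi(x)$.

If $x$ is a boundary point of $\Phi(x)$, then $u_n\to x$. Hence $x_n\to x$, and the sequence is not singular.

Otherwise $\Phi(x)$ contains a ball with centre $x$ and radius $\delta>0$. Whenever $x\notin\Phi(z)$, separating $x$ from $\Phi(z)$ gives $d_H(\Phi(z),\Phi(x))\ge\delta$. If $\{x_n\}$ were singular, there would be $z_n\in C$ with $\|z_n-x_n\|\to0$ and $x\notin\Phi(z_n)$. This is impossible, because $z_n\rightharpoonup x$. □

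**Corollary 1.** Let $X$ be reflexive, let $C=X$, and let $\Phi$ be as in Proposition 7, with $\Phi(X)$ bounded. If $f$ is B-pseudomonotone, upper semicontinuous in the first variable and continuous in the second, then (QEP) is solvable.

*Proof.* Condition **(C$_\Phi$)** holds with $g=0$, $\mu=\|\cdot\|$ and $\rho$ large. Apply Propositions 2 and 7, and Theorem 2. □

For moving sets the Kadec–Klee condition is also necessary. Recall that a single-valued map $T:X\to X^*$ is of *type $S_+$* if $x_n\rightharpoonup x$ and $\limsup_n\langle T(x_n),x_n-x\rangle\le0$ imply $x_n\to x$.

**Theorem 4.** Let $K$ be a nonempty, closed and convex subset of a reflexive Banach space $X$, and let $\Phi$ denote a map of the form (5). The following statements are equivalent.

i. $K$ is a Kadec–Klee set.

ii. $QVI(T,\Phi)$ is solvable whenever $m$ is completely continuous with bounded range, $T$ is a locally bounded B-pseudomonotone operator on $X$, and every $x\in\operatorname{fix}\Phi$ of sufficiently large norm admits $z\in\Phi(x)$ with $\|z\|<\|x\|$ and $G_T(x,z)\le0$.

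iii. $QVI(T,\Phi)$ is solvable whenever $m(x)=p(x)e$, with $e\in X$ and $p:X\to[0,1]$ weakly sequentially continuous, $T:X\to X^*$ is single-valued, continuous and of type $S_+$, and for some $R>0$

$$\|x\|>R\quad\Longrightarrow\quad\exists z\in\Phi(x):\ \|z\|\le R,\quad\langle T(x),z-x\rangle<0.\tag{6}$$

If $K$ is bounded, the coercivity requirement in ii. is automatically satisfied.

*Proof.* i. ⇒ ii. Proposition 7 applies to $\Phi$. Since $m$ has bounded range, **(C$_\Phi$)** holds with $g=0$, $\mu=\|\cdot\|$ and $\rho$ large. Theorem 2 gives a solution.

ii. ⇒ iii. A continuous map of type $S_+$ is locally bounded and B-pseudomonotone, and (6) implies the coercivity requirement in ii.

iii. ⇒ i. Suppose that $K$ is not a Kadec–Klee set. We construct data as in iii. for which there is no solution.

Statements i. and iii. are invariant under translations of $K$ and under equivalent renormings. We may thus assume that $0$ is a boundary point of $K$ and that some sequence $\{u_n\}\subset K$ converges to $0$ weakly but not strongly. By Troyanski's theorem we may also assume that $X$ and $X^*$ are locally uniformly convex. The duality map $J$, which is the derivative of $\frac12\|\cdot\|^2$, is then continuous and of type $S_+$ (see [23], [5]).

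*Step 1: a curve in the translates of $K$.* Passing to a subsequence and multiplying its terms by numbers in $(0,1]$, we may assume that $\|u_n\|=24\delta$ for some $\delta>0$ and all $n$. By Baire's theorem, a closed convex absorbing set is a neighbourhood of $0$, so $K$ is not absorbing. Hence there is $e\in X$ with $\|e\|=\delta$ and $-te\notin K$ for all $t>0$.

Let $Y$ be the closed linear span of $e$ and the points $u_n$. Choose a sequence $\{\xi_j\}_{j\ge1}$ in the unit ball of $X^*$ such that

$$\|y\|=\sup_j\langle\xi_j,y\rangle,\qquad\forall y\in Y,\tag{7}$$

and such that, for every $k\in\mathbb N$, some $\xi_j$ satisfies $\langle\xi_j,-e/k\rangle>\sup_K\xi_j$. The linear map

$$Q:X\to\ell^2,\qquad Qx=(2^{-j}\langle\xi_j,x\rangle)_{j\ge1},$$

is compact, is injective on $Y$, and has norm at most $1$. Put

$$K'=\overline{Q(K)},\qquad e'=Qe,\qquad\varphi(t)=d(0,K'+te')\quad(0\le t\le1).$$

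The function $\varphi$ is continuous and convex, with $\varphi(0)=0$ and $\varphi(1/k)>0$ for every $k$. It is therefore strictly increasing.

Passing to a further subsequence, we arrange that

$$\|Qu_n\|\le\varphi\Big(\frac1{2n+2}\Big),\qquad|\langle u_n^*,u_{n+1}\rangle|\le6\delta,$$

where $\|u_n^*\|=1$ and $\langle u_n^*,u_n\rangle=\|u_n\|$. For $u=(1-\theta)u_n+\theta u_{n+1}$ with $\theta\in[0,1]$, we have

$$\|u\|\ge24\delta(1-\theta)-6\delta,\qquad\|u\|\ge24\delta(2\theta-1).$$

Adding twice the first inequality to the second gives $\|u\|\ge4\delta$.

Let $u:(0,1]\to K$ be the piecewise affine curve with $u(1/n)=u_n$, and put $v(t)=u(t)+te$. Then

$$v(t)\in(K+te)\cap Y,\qquad3\delta\le\|v(t)\|\le25\delta,\qquad\|Qu(t)\|\le\varphi(t/2).$$

The curve $\gamma(t)=Qv(t)$, extended by $\gamma(0)=0$, is continuous on $[0,1]$ and vanishes only at $0$. Moreover,

$$\tau\gamma(t)\notin K'+te',\qquad0<t\le1,\quad0\le\tau\le\tfrac12.\tag{8}$$

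Otherwise $\tau Qu(t)\in K'+(1-\tau)te'$, which would give

$$\varphi(t/2)\le\varphi((1-\tau)t)\le\tau\|Qu(t)\|\le\tfrac12\varphi(t/2).$$

*Step 2: the translation.* Let $\eta=\varphi(1)/2$, so that $0<\eta\le\delta/2$. The sets

$$B=\{Qx:\|x\|\le\eta\},\qquad\Sigma=\{\tau\gamma(t):\tfrac12\le\tau\le1,\ 0\le t\le1\}$$

are compact. They meet only at $0$. Indeed, if $Q(\tau v(t))=Qx$ with $\|x\|\le\eta$, then (7) gives $\|\tau v(t)\|\le\eta$, whereas $\|\tau v(t)\|\ge3\delta/2$.

The function $\psi(t)=t+\max_{0\le s\le t}\|\gamma(s)\|$ is continuous and strictly increasing on $[0,1]$, and $\psi(0)=0$. For $w\in\ell^2$ put

$$q_1(w)=\varphi^{-1}\big(\min\{2\|w\|,\varphi(1)\}\big),\qquad q_2(w)=\psi^{-1}\big(\min\{\|w\|,\psi(1)\}\big).$$

Define $q(0)=0$ and

$$q(w)=\frac{d(w,\Sigma)q_1(w)+d(w,B)q_2(w)}{d(w,\Sigma)+d(w,B)},\qquad w\ne0.$$

Then $q:\ell^2\to[0,1]$ is continuous and vanishes only at $0$. It equals $q_1$ on $B$ and $q_2$ on $\Sigma$.

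Let $I(w)$ be the segment with endpoints $0$ and $\gamma(q(w))$, and consider the closed set

$$A=\{w\in\ell^2:w\in K'+q(w)e'\},$$

which contains $0$. We claim that

$$w\in A\setminus\{0\}\quad\Longrightarrow\quad w\notin B\ \text{ and }\ w\notin I(w).\tag{9}$$

Let $w\in A\setminus\{0\}$ and $t=q(w)>0$. By the definition of $\varphi$, we have $\varphi(t)\le\|w\|$. If $w\in B$, then $\varphi(t)=\varphi(q_1(w))=2\|w\|$, a contradiction. If $w=\tau\gamma(t)$ with $\tau\in[0,1]$, then $\tau>1/2$ by (8), so $w\in\Sigma$. Since $\|w\|<\psi(t)$, this gives $t=q_2(w)<t$, again a contradiction. This proves (9).

Set $p(x)=q(Qx)$ and $\Phi(x)=K+p(x)e$. The function $p$ is weakly sequentially continuous, and $Q(\operatorname{fix}\Phi)\subseteq A$.

*Step 3: the operator.* For $w\ne0$, let $\pi(w)$ be the point of $I(w)$ nearest to $w$, and put $\nu(w)=w-\pi(w)$. The map $\nu$ is continuous on $\ell^2\setminus\{0\}$, and

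$$\langle\nu(w),w-y\rangle\ge\|\nu(w)\|^2,\qquad\forall y\in I(w).$$

Let $M=(49\delta)^2$. Define $N(0)=0$ and

$$N(w)=\frac{M\,d(w,B)}{d(w,B)\|\nu(w)\|^2+d(w,A)}\,\nu(w),\qquad w\ne0.$$

By (9) the denominator is positive. Thus $N$ is continuous on $\ell^2\setminus\{0\}$ and vanishes on $B$. It also satisfies

$$\langle N(w),w\rangle\ge0,\qquad\langle N(w),w-\gamma(q(w))\rangle\ge0,\qquad\forall w\in\ell^2,\tag{10}$$

$$\langle N(w),w-\gamma(q(w))\rangle\ge M,\qquad\forall w\in A\setminus\{0\}.\tag{11}$$

Put

$$T(x)=J(x-u_1)+Q^*N(Qx).$$

The map $T$ is continuous at every $x$ with $Qx\ne0$. If $Qx=0$ and $\|x'-x\|\le\eta$, then $Qx'\in B$ and $N(Qx')=0$. Hence $T$ is continuous at these points as well.

To check the $S_+$ property, let $x_n\rightharpoonup x$ and $\limsup_n\langle T(x_n),x_n-x\rangle\le0$. Then $Qx_n\to Qx$. The numbers $\langle N(Qx_n),Qx_n-Qx\rangle$ tend to $0$ if $Qx\ne0$, and they are nonnegative by (10) if $Qx=0$. In both cases $\limsup_n\langle J(x_n-u_1),x_n-x\rangle\le0$, and so $x_n\to x$.

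*Step 4: coercivity and absence of solutions.* Let $x\in X$ and $w=Qx$. Put $z=u_1$ if $w=0$, and $z=v(p(x))$ otherwise. Then $z\in\Phi(x)$, $\|z\|\le25\delta$ and $\|z-u_1\|\le49\delta$. The subgradient inequality for $\frac12\|\cdot\|^2$ gives

$$\langle T(x),z-x\rangle\le\tfrac12\|z-u_1\|^2-\tfrac12\|x-u_1\|^2-\langle N(w),w-\gamma(q(w))\rangle.\tag{12}$$

By (10), the right-hand side is negative when $\|x\|>73\delta$. Hence (6) holds with $R=73\delta$.

Now let $x\in\Phi(x)$, so that $w\in A$. If $w\ne0$, then by (11) the right-hand side of (12) is at most $M/2-M<0$. If $w=0$, it equals $-\frac12\|x-u_1\|^2$, which is negative because $Qu_1\ne0$. Therefore no fixed point of $\Phi$ solves $QVI(T,\Phi)$, and iii. fails. □

**Remark 6.** For the data just constructed, take $C=X$, $f=G_T$, $P(x,y)=d(y,\Phi(x))$ and $\mu=\|\cdot\|$. All the assumptions of [1, Theorem 4] then hold except (L), the coercivity condition being a consequence of (6). If $K$ is bounded, then $\Phi$ is weakly Mosco continuous and takes its values in the weakly compact convex set $K+[0,1]e$. In that case all the assumptions of [15, Theorem 4.4] hold except the boundedness of the operator.

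Neither theorem therefore remains true if its boundedness assumption is simply deleted, even for a solid cylinder moving along a segment in a Hilbert space. The same data show that assumption iii. cannot be removed from Theorems 1 and 2, and that "controlled" cannot be replaced by "locally bounded" in Theorem 3.

## References

[1] Bianchi, M., Kassay, G., Pini, R.: Brezis pseudomonotone bifunctions and quasi equilibrium problems via penalization, J. Global Optim. 82, 483–498 (2022)

[2] Bianchi, M., Miglierina, E., Ramazannejad, M.: On projected solutions for quasi equilibrium problems with non-self constraint map, arXiv:2303.08608 (2023)

[3] Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems, Math. Student 63, 123–145 (1994)

[4] Brezis, H., Nirenberg, L., Stampacchia, G.: A remark on Ky Fan's minimax principle, Boll. Un. Mat. Ital. 6, 293–300 (1972)

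[5] Browder, F.E.: Fixed point theory and nonlinear problems, Bull. Amer. Math. Soc. (N.S.) 9, 1–39 (1983)

[6] Browder, F.E., Hess, P.: Nonlinear mappings of monotone type in Banach spaces, J. Funct. Anal. 11, 251–294 (1972)

[7] Castellani, M., Giuli, M.: An existence result for quasiequilibrium problems in separable Banach spaces, J. Math. Anal. Appl. 425, 85–95 (2015)

[8] Castellani, M., Giuli, M., Pappalardo, M.: A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces, J. Optim. Theory Appl. 179, 53–64 (2018)

[9] Cotrina, J., Hantoute, A., Svensson, A.: Coerciveness condition for quasi-equilibrium problems, arXiv:1901.09116 (2019)

[10] Cubiotti, P.: Existence of Nash equilibria for generalized games without upper semicontinuity, Internat. J. Game Theory 26, 267–273 (1997)

[11] Fan, K.: Minimax theorems, Proc. Nat. Acad. Sci. U.S.A. 39, 42–47 (1953)

[12] Fan, K.: A minimax inequality and applications, in: Shisha, O. (ed.), Inequalities III, Academic Press, 103–113 (1972)

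[13] Gwinner, J.: On fixed points and variational inequalities - a circular tour, Nonlinear Anal. 5, 565–583 (1981)

[14] Iusem, A.N.: On the maximal monotonicity of diagonal subdifferential operators, J. Convex Anal. 18, 489–503 (2011)

[15] Kanzow, C., Steck, D.: Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods, SIAM J. Optim. 29, 3174–3200 (2019)

[16] Konnov, I.: Equilibrium formulations of relative optimization problems, Math. Methods Oper. Res. 90, 137–152 (2019)

[17] Kutzarova, D., Rolewicz, S.: On drop property for convex sets, Arch. Math. 56, 501–511 (1991)

[18] Le, V.K.: Existence results for quasi-variational inequalities with multivalued perturbations of maximal monotone mappings, Results Math. 71, 423–453 (2017)

[19] Megginson, R.E.: An Introduction to Banach Space Theory, Springer, New York (1998)

[20] Michael, E.: Continuous selections I, Ann. of Math. 63, 361–382 (1956)

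[21] Mosco, U.: Implicit variational problems and quasi variational inequalities, Lecture Notes in Math. 543, Springer, Berlin, 83–156 (1976)

[22] Moser, J.: A sharp form of an inequality by N. Trudinger, Indiana Univ. Math. J. 20, 1077–1092 (1971)

[23] Troyanski, S.L.: On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, Studia Math. 37, 173–180 (1971)

[24] Trudinger, N.S.: On imbeddings into Orlicz spaces and some applications, J. Math. Mech. 17, 473–483 (1967)
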